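\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\begin{document}
\title[Reachable laws for stochastic heat equations]{Reachable laws for forward stochastic heat equations with dynamic boundary conditions and one control}
\author{Claude}
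\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which probability laws can be reached exactly by the forward stochastic heat equation with dynamic boundary conditions, using one localized control in the drift. The coefficients are deterministic, independent of space, and equal in the bulk and on the boundary. Let $\ell>0$ be the terminal noise intensity multiplied by the distance from a linear sensor to the control region. For every control of finite expected energy, the terminal reading has a density off the origin which is holomorphic in sectors of half-angle $\ell/\sqrt2$. Unless the reading vanishes, its tail is eventually larger than $\exp(-x^\alpha)$ for every $\alpha>1/\ell$. For nonnegative sensors, and when the final time is a density point of the set of control times, we prove that both constants are optimal. In this case nondegenerate Gaussian readings are reachable if $\ell<1/2$ and are not if $\ell>1/2$, whereas controls with no moment condition reach exactly the laws that are absolutely continuous off the origin. We also characterize the reachable random states through deterministic control costs, and we give separate necessary and sufficient conditions for the whole state to be Gaussian.
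\end{abstract}
\maketitle

\section{Introduction and main results}
Let $T>0$, let $G\subset\R^N$ ($N\geq2$) be a bounded connected open set with smooth boundary $\Gamma$, and let $G_0\subset G$ be open and nonempty. We fix a measurable set $E\subset(0,T)$ of control times and write $\mathbf m$ for Lebesgue measure. For $x\in\overline G$, we denote by $\varrho(x)$ the geodesic distance in $\overline G$ from $x$ to $G_0$.

Let $W$ be a real Brownian motion on a complete probability space $(\Omega,\F,\PP)$, with augmented natural filtration $\{\F_t\}_{t\geq0}$. For a separable Hilbert space $\X$, the spaces of square integrable $\F_t$-measurable variables and of square integrable progressive processes are $L^2_{\F_t}(\Omega;\X)$ and $L^2_\F(0,T;\X)$. We put $\|\xi\|=(\E|\xi|_\X^2)^{1/2}$. The state space is
$$\LL=L^2(G,dx)\times L^2(\Gamma,d\sigma)=L^2(\overline G,dx+d\sigma).$$

We consider the system studied in \cite{BEMO},
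\begin{equation}\label{sys}
\begin{cases}
dy-\Delta y\,dt=\big[a(t)y+\chi_E(t)\chi_{G_0}(x)u\big]dt+b(t)y\,dW(t)&\text{in }(0,T)\times G,\\
dy_\Gamma-\Delta_\Gamma y_\Gamma\,dt+\partial_\nu y\,dt=a(t)y_\Gamma\,dt+b(t)y_\Gamma\,dW(t)&\text{on }(0,T)\times\Gamma,\\
y_\Gamma=y|_\Gamma&\text{on }(0,T)\times\Gamma,\\
(y,y_\Gamma)|_{t=0}=Y_0\in\LL,
\end{cases}
\end{equation}
and we write $Y=(y,y_\Gamma)$. Throughout the paper,
\begin{equation}\label{coef}
a\in L^\infty(0,T)\text{ and }b\in C([0,T])\text{ are deterministic},\qquad b_*:=|b(T)|>0.
\end{equation}
Except in Theorem \ref{thmas}, controls belong to $L^2_\F(0,T;L^2(G))$. The value of the constant $C$ may vary between occurrences.

By \cite{BEMO}, the state $0$ can be reached as soon as $\mathbf m(E)>0$, and the reachable states are dense if and only if
\begin{equation}\label{acc}
\mathbf m(E\cap(s,T))>0\quad\text{for all }s<T.
\end{equation}
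Our aim is to find out what is reached exactly. Given a bounded output operator $L:\LL\to\X$, we use two notions.
\begin{enumerate}[1.]
\item A variable $\xi\in L^2_{\F_T}(\Omega;\X)$ is \emph{reachable} from $Y_0$ if $LY(T)=\xi$ almost surely for some control.
\item A probability measure on $\X$ is \emph{reachable} from $Y_0$ if it is the law of a reachable variable.
\end{enumerate}
We treat the whole state, $L=I$, and sensor readings, $LY=\langle Y,\Psi\rangle_{\LL}$. Here a \emph{sensor} is a nonzero $\Psi\in\LL$ with
$$d:=\min_{\operatorname{supp}\Psi}\varrho>0,\qquad\text{and we set}\qquad \ell:=b_*d.$$
For example, if $\overline{G_0}\subset G$, then $\Psi=(0,1)$ measures the heat stored on the boundary, and $d=\operatorname{dist}(G_0,\Gamma)$. Let $S_\theta$ be the sector $\{|\arg z|<\theta\}$ of the Riemann surface of the logarithm.

Our first result gives two constraints that no control can avoid.

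\begin{thm}\label{thmobs}
Let $\Psi$ be a sensor. For every $E$, every $Y_0$ and every control, the reading $\xi=\langle Y(T),\Psi\rangle_{\LL}$ has the following properties.
\begin{enumerate}[(i)]
\item The law of $\xi$ has a density $p$ on $\R\setminus\{0\}$, and the two functions $x\mapsto p(\pm x)$ extend holomorphically from $(0,\infty)$ to $S_{\ell/\sqrt2}$.
\item If $\PP(\xi\neq0)>0$ and $\alpha>1/\ell$, then $\PP(|\xi|>x)\geq\exp(-x^\alpha)$ for all large $x$.
\end{enumerate}
\end{thm}

For the converse, we call a law on $\R$ \emph{$\theta$-tame} if it has a finite second moment and a density $p$ on $\R\setminus\{0\}$ such that $p(\pm\,\cdot)$ extend holomorphically to $S_\theta$ and, for each $\theta'<\theta$,
\begin{equation}\label{tame}
|p(\pm xz)|\leq C\,p(\pm x)\qquad\text{for }x>0,\quad \tfrac12\leq|z|\leq2,\quad|\arg z|\leq\theta'.
\end{equation}
An atom at $0$ is allowed.

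\begin{thm}\label{thmsuf}
Let $\Psi\geq0$ be a sensor and assume that $\mathbf m(E\cap(T-\tau,T))/\tau\to1$ as $\tau\to0$. Then the following laws of the reading are reachable from every $Y_0$:
\begin{enumerate}[(i)]
\item every $\theta$-tame law with $\theta>\ell/\sqrt2$;
\item the law of $|g|^{2/\alpha}$, where $g$ is standard normal and $0<\alpha<1/\ell$;
\item every nondegenerate Gaussian law, provided that $\ell<1/2$.
\end{enumerate}
\end{thm}

\begin{cor}\label{corsharp}
Under the assumptions of Theorem \ref{thmsuf}, neither constant in Theorem \ref{thmobs} can be improved. A nondegenerate Gaussian law is reachable if $\ell<1/2$ and is not if $\ell>1/2$. A Student law with more than two degrees of freedom is reachable if $\ell<\pi/\sqrt2$ and is not if $\ell>\pi/\sqrt2$.
\end{cor}

These thresholds come from the requirement of finite expected energy. Without it, the answer is different and complete.

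\begin{thm}\label{thmas}
Let $\Psi\geq0$ be a sensor, let $Y_0\in\LL$, and assume \eqref{acc}. A probability measure on $\R$ is the law of $\langle Y(T),\Psi\rangle_{\LL}$ for some progressive control with $\int_0^T|u|^2_{L^2(G)}dt<\infty$ almost surely if and only if its restriction to $\R\setminus\{0\}$ is absolutely continuous.
\end{thm}

To state the results on the whole state, we need the deterministic problem. Let $\A$ be the bulk--surface Laplacian recalled in Section \ref{sec2}, let $Bw=(\chi_{G_0}w,0)$, and let $\cU=L^2(0,T;L^2(G))$. For $s\in[0,T)$, $w\in\cU$ and $f\in\X$, set
$$\Lambda_sw=L\int_s^Te^{(T-t)\A}\chi_E(t)Bw(t)\,dt,\qquad \cN_s(f)=\inf\{|w|_{\cU}:\Lambda_sw=f\}\in[0,\infty].$$
When $L=I$ and $E=(0,T)$, the deterministic reachable space $\cR=\{\cN_0<\infty\}$ is a separable Hilbert space with norm $\cN_0$. In this case we let $D_*$ be the infimum of the numbers $D>0$ for which the cost of null control satisfies
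\begin{equation}\label{cost}
\cN_{T-\tau}(e^{\tau\A}f)\leq Ce^{D^2/(4\tau)}|f|_{\LL}\qquad(0<\tau\leq T,\ f\in\LL).
\end{equation}
It is finite and does not involve $a$ or $b$.

\begin{thm}\label{thmstate}
Let $L=I$ and $Y_0\in\LL$.
\begin{enumerate}[(i)]
\item Let $E=(0,T)$. If $b_*D_*<1/2$, every centered Gaussian law on a finite-dimensional subspace of $\cR$ is reachable. For any $b_*$, the law of $\zeta\vartheta$ is reachable whenever $\zeta$ and $\vartheta$ are independent, $\vartheta\in L^2(\Omega;\cR)$, and $\zeta$ is real with a $\theta$-tame law for some $\theta>b_*D_*/\sqrt2$.
\item Let $E$ and the control be arbitrary. If $Y(T)\in L^\infty(\Omega;\LL)$, then $y(T)=0$ in $G\setminus\overline{G_0}$. If $Y(T)$ is Gaussian, then $y(T)=0$ in $\{\varrho>1/(2b_*)\}$, and for each $d>0$ the eigenvalues of the covariance of $y(T)|_{\{\varrho>d\}}$ decay at least exponentially.
\end{enumerate}
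\end{thm}

The starting point of the proofs is an exact description of the reachable variables. Put
$$M(t)=\exp\Big(\int_0^t\big(a-\tfrac12b^2\big)ds+\int_0^tb\,dW\Big),\qquad d\widetilde\PP=\frac{M(T)^2}{\E M(T)^2}\,d\PP,\qquad \widetilde W(t)=W(t)-2\int_0^tb\,ds.$$
Then $\widetilde W$ is a $\widetilde\PP$-Brownian motion with filtration $\{\F_t\}$. Every $\xi\in L^2_{\F_T}(\Omega;\X)$ therefore has a unique representation
\begin{equation}\label{rep}
\frac{\xi}{M(T)}=\eta_0+\int_0^T\eta(s)\,d\widetilde W(s),\qquad\eta_0\in\X,\quad\widetilde\E\int_0^T|\eta(s)|_\X^2ds<\infty.
\end{equation}

\begin{thm}\label{thmkey}
For every $E$ and $L$, a variable $\xi\in L^2_{\F_T}(\Omega;\X)$ is reachable from $Y_0$ if and only if
\begin{equation}\label{crit}
\cN_0\big(\eta_0-Le^{T\A}Y_0\big)^2+\widetilde\E\int_0^T\cN_s(\eta(s))^2ds<\infty.
\end{equation}
The least expected energy of a control reaching $\xi$ is equivalent to this quantity, with constants depending only on $a$, $b$ and $T$.
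\end{thm}

\begin{rmk}
\begin{enumerate}[1.]
\item The controls of \cite{BEMO} belong to our class. Under \eqref{acc}, the reachable states are thus dense, but they include no deterministic state that is nonzero in $G\setminus\overline{G_0}$. In particular, no eigenfunction of $\A$ can be reached if this set is nonempty.
\item The two obstructions in Theorem \ref{thmobs} are different in nature. The Student threshold comes from a complex singularity of the density. The Gaussian density is entire, and its threshold comes from the tail.
\item We do not decide the equality cases in Corollary \ref{corsharp}, and Theorems \ref{thmobs} and \ref{thmsuf} do not classify every law. For the whole state, the sufficient and the necessary constants are not shown to agree; see Corollary \ref{corstate}.
\end{enumerate}
\end{rmk}

For the deterministic heat equation, reachable states are holomorphic in the space variable. We refer to \cite{DE,HO} for the one-dimensional theory and to \cite{ETS,SW} for higher dimensions. Theorem \ref{thmobs} exhibits a second kind of holomorphy, in the variable of the probability density. Null controllability with dynamic boundary conditions goes back to \cite{MMS}, and the corresponding spectral inequality is proved in \cite{MOZ}.

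For forward stochastic heat equations, a class of reachable states was obtained in \cite{BRT}. General null controllability results use a second control in the diffusion \cite{TZ}. With one control, the closest works are those of L\"u \cite{Lu} and of Boulite, Elgrou, Maniar and Oukdach \cite{BEMO}, where the noise coefficient does not depend on space. More recent papers treat diagonal noises \cite{HLP} and analytic coefficients on the torus \cite{LiuWu,LuWang}, and \cite{HL} gives a counterexample with a smooth coefficient. These later works concern the null target, stabilization or density of the reachable set. Steering to a prescribed law is a classical subject in finite dimensions \cite{CGP,Fol}. There a Brownian motion can be steered with finite energy to any law of finite relative entropy, so no regularity is imposed on the target. We know of no earlier determination of reachable laws for a stochastic heat equation with a localized drift control.

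Several of our tools are borrowed. The factorization by $M$ and the change of measure used for the tail are standard. Bounding a Fourier transform by isolating the last Gaussian increment is an idea of Fournier and Printems \cite{FP}, which we apply at all scales at once. Inverting the heat flow by imaginary Gaussian shifts is classical, and complex rotations of this kind are used for reachable spaces in \cite{SW}. Here we invert the heat flow that governs the law of $\log|\xi|$, and the approximate inverse has to be kept positive.

Section \ref{sec2} collects the facts needed about \eqref{sys} and its semigroup. In Section \ref{sec3} we prove Theorem \ref{thmkey}, reduce reachability to a prediction problem, and study that problem. The other results are deduced in Section \ref{sec4}. Section \ref{sec5} lists some remaining questions.

\section{Well-posedness and preliminary results}\label{sec2}
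The operator $\A(y,y_\Gamma)=(\Delta y,\Delta_\Gamma y_\Gamma-\partial_\nu y)$ is self-adjoint on $\LL$, and $-\A$ is associated with the form
$$\mathcal E(Y,Y)=\int_G|\nabla y|^2dx+\int_\Gamma|\nabla_\Gamma y_\Gamma|^2d\sigma,\qquad \mathbb H^1=\{(y,y_\Gamma)\in H^1(G)\times H^1(\Gamma):y|_\Gamma=y_\Gamma\};$$
see \cite{MMS}. This is a local conservative Dirichlet form, so $e^{t\A}$ is a positive contraction. Let $(\Phi_k)$ be an orthonormal basis of eigenfunctions of $-\A$, with eigenvalues $0\leq\lambda_1\leq\lambda_2\leq\cdots$. Since $H^1_0(G)\times\{0\}\subset\mathbb H^1$, the min--max principle gives $\lambda_k\leq Ck^{2/N}\leq Ck$.

System \eqref{sys} has a unique mild solution for every control \cite[Theorem 2.1]{BEMO}. Applying It\^o's product rule to each coordinate in the basis $(\Phi_k)$, we find
\begin{equation}\label{fact}
Y(t)=M(t)\Big(e^{t\A}Y_0+\int_0^te^{(t-s)\A}\chi_E(s)Bw(s)\,ds\Big),\qquad w=u/M.
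\end{equation}
This formula also defines the solution for the controls of Theorem \ref{thmas}.

We use the following spectral inequality \cite{MOZ}.

\begin{lm}\label{lmspec}
For every nonempty open set $U\subset G$ there is $C>0$ such that $|f|_{\LL}\leq Ce^{C\sqrt r}|f|_{L^2(U)}$ for all $r>0$ and $f\in\operatorname{span}\{\Phi_k:\lambda_k\leq r\}$.
\end{lm}

By the Lebeau--Robbiano method in the form of \cite{Mil}, it implies \eqref{cost} for some finite $D$.

\begin{lm}\label{lmR}
Let $L=I$, $E=(0,T)$ and $D>D_*$. Then $e^{T\A}\LL\subset\cR$ and $\cN_0(\Phi_k)\leq Ce^{C\sqrt{\lambda_k}}$. Moreover,
$$\cN_s(f)\leq Ce^{D^2/(4(T-s))}\cN_0(f)\qquad(f\in\cR,\ 0\leq s<T).$$
\end{lm}
\begin{proof}
The first claim is contained in \eqref{cost}. For the second, apply \eqref{cost} to $f=e^{\tau\lambda_k}\Phi_k$ with $\tau=\min\{T,(1+\lambda_k)^{-1/2}\}$. For the third, write $f=\Lambda_0w=\Lambda_sw+e^{(T-s)\A}h$ with $|h|_{\LL}\leq\sqrt T|w|_\cU$, and apply \eqref{cost} to $h$.
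\end{proof}

The distance to the control region enters through the next lemma.

\begin{lm}\label{lmheat}
\begin{enumerate}[(i)]
\item If every element of the range of $L^*$ is supported in $\{\varrho\geq d\}$, then $\|\Lambda_s\|\leq Ce^{-d^2/(4(T-s))}$.
\item Let $L=\langle\cdot,\Psi\rangle_{\LL}$ for a sensor $\Psi\geq0$. Under \eqref{acc}, $\Lambda_s\neq0$ for all $s<T$. Under the density assumption of Theorem \ref{thmsuf}, for every $D>d$,
$$\cN_s(f)=|f|/\|\Lambda_s\|\leq Ce^{D^2/(4(T-s))}|f|\qquad(f\in\R,\ 0\leq s<T).$$
\end{enumerate}
\end{lm}
\begin{proof}
(i) We follow the argument of Davies \cite{Dav}. Let $z(t)=e^{t\A}z_0$ with $z_0$ supported in $\{\varrho\geq d\}$, and let $\lambda>0$. Since $|\nabla\varrho|\leq1$ and $|\nabla_\Gamma\varrho|\leq1$ almost everywhere,
$$\frac{d}{dt}|e^{-\lambda\varrho}z|_{\LL}^2=-2\mathcal E(z,e^{-2\lambda\varrho}z)\leq2\lambda^2|e^{-\lambda\varrho}z|_{\LL}^2.$$
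Thus $|B^*z(t)|\leq e^{\lambda^2t-\lambda d}|z_0|$. The choice $\lambda=d/(2t)$ gives the bound for $\Lambda_s^*$.

(ii) We apply the theorem of Hino and Ram\'irez \cite[Theorem 1.1]{HR} on local conservative Dirichlet forms. For a set $V\subset\overline G$ of positive $(dx+d\sigma)$-measure, it states that
$$\lim_{t\to0}t\log\langle e^{t\A}\chi_V,\chi_{G_0}\rangle_{\LL}=-\tfrac14\delta(V,G_0)^2.$$
Here $\delta(V,G_0)\geq0$ is the supremum of $\operatorname{ess\,inf}_V\varphi-\operatorname{ess\,sup}_{G_0}\varphi$ over the bounded $\varphi\in\mathbb H^1$ with $|\nabla\varphi|\leq1$ and $|\nabla_\Gamma\varphi|\leq1$. Such functions are $1$-Lipschitz for the geodesic distance, so $\delta(V,G_0)\leq\sup_V\varrho$.

Let $d<d'<d''<D$. The set $V=\{\Psi\geq c\}\cap\{\varrho<d'\}$ has positive measure for some $c>0$. By positivity of the semigroup, $|B^*e^{t\A}\Psi|\geq e^{-d''^2/(4t)}$ for small $t$. Now
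$$\|\Lambda_s\|^2=\int_{E\cap(s,T)}|B^*e^{(T-t)\A}\Psi|^2dt,$$
which is positive under \eqref{acc}. Put $\tau=T-s$ and fix $\varepsilon>0$ with $d''^2<(1-\varepsilon)D^2$. Under the density assumption, $E\cap(s,s+\varepsilon\tau)$ has measure at least $\varepsilon\tau/2$ for small $\tau$. Integrating over this set gives $\|\Lambda_s\|\geq e^{-D^2/(4\tau)}$ for small $\tau$. The remaining values of $s$ follow by monotonicity.
\end{proof}

Finally, we recall the one-dimensional case of \cite[Theorem 1]{Pey}, together with the optimality of the monotone coupling for the quadratic cost.

\begin{lm}\label{lmW}
Let $X_1,X_2>0$ be square integrable, with continuous distribution functions $F_1,F_2$. Suppose that $X_2$ has a positive density $p_2$ on $(0,\infty)$ and that $X_2=F_2^{-1}(F_1(X_1))$. Then
$$\|X_1-X_2\|^2\leq4\int_0^\infty\frac{(F_1-F_2)^2}{p_2}\,dx.$$
\end{lm}

\section{Predictability problem}\label{sec3}
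We begin with the description of the reachable variables.

\begin{proof}[Proof of Theorem \ref{thmkey}]
If $X\geq0$ is $\F_t$-measurable, then $\E[M(t)^2X]=\exp\big(\int_0^t(2a+b^2)ds\big)\widetilde\E X$. Hence $\E|u|_\cU^2$ is equivalent to $\widetilde\E|w|^2_\cU$, where $w=u/M$. Any $\cU$-valued, $\F_T$-measurable variable $w$ with $\widetilde\E|w|_\cU^2<\infty$ can be written as
$$w=w_0+\int_0^Tk(s)\,d\widetilde W(s),\qquad\widetilde\E|w|_\cU^2=|w_0|_\cU^2+\widetilde\E\int_0^T|k(s)|_\cU^2ds,$$
with $w_0\in\cU$ and $k$ progressive. It has a progressive version if and only if $\chi_{(0,t)}w$ is $\F_t$-measurable for all $t$. Equivalently, $k(s)$ vanishes on $(0,s)$ for almost every $(s,\omega)$. In that case \eqref{fact} gives
$$\frac{LY(T)}{M(T)}=Le^{T\A}Y_0+\Lambda_0w_0+\int_0^T\Lambda_sk(s)\,d\widetilde W(s).$$
By uniqueness in \eqref{rep}, $LY(T)=\xi$ if and only if $\Lambda_0w_0=\eta_0-Le^{T\A}Y_0$ and $\Lambda_sk(s)=\eta(s)$ almost everywhere. So $\widetilde\E|w|_\cU^2$ is at least the quantity in \eqref{crit}.

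Conversely, assume \eqref{crit} and take the preimages of least norm. The process
$$k(s)=\lim_{\varepsilon\to0}\Lambda_s^*(\Lambda_s\Lambda_s^*+\varepsilon)^{-1}\eta(s)$$
is progressive, vanishes on $(0,s)$, and has norm $\cN_s(\eta(s))$. Then $\widetilde\E|w|_\cU^2$ equals the quantity in \eqref{crit}.
\end{proof}

Fix $j_0$ large. For $j\geq j_0$, define times $t_j>0$ and Gaussian variables by
$$\int_{t_j}^Tb^2dt=\frac1j,\qquad\beta_j=\int_{t_j}^Tb\,dW,\qquad\Delta_j=\beta_j-\beta_{j+1}.$$
By \eqref{coef}, $T-t_j=(1+o(1))/(b_*^2j)$. The variables $\beta_j$ and $\Delta_j$ are independent of $\F_{t_j}$, with variances $1/j$ and $\sigma_j^2=1/(j(j+1))$.

For $\kappa>0$, we say that $\xi\in L^2_{\F_T}(\Omega;\X)$ is \emph{$\kappa$-predictable} if there are $\xi_j\in L^2_{\F_{t_j}}(\Omega;\X)$ such that
\begin{equation}\label{pred}
\|\xi-\xi_je^{\beta_j}\|\leq Ce^{-\kappa j}.
\end{equation}
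We have $\|Xe^{\beta_j}\|=e^{1/j}\|X\|$ for every $\F_{t_j}$-measurable $X$. Therefore \eqref{pred} implies
\begin{equation}\label{step}
\xi_{j+1}=\xi_je^{\Delta_j}+\varepsilon_j,\qquad\|\varepsilon_j\|\leq Ce^{-\kappa j}.
\end{equation}
Conversely, if \eqref{step} holds, then $\xi_je^{\beta_j}$ converges in $L^2$ and its limit is $\kappa$-predictable.

\begin{prop}\label{propbridge}
\begin{enumerate}[(i)]
\item If $\|\Lambda_s\|\leq Ce^{-d^2/(4(T-s))}$ for all $s$, then every reachable variable is $\kappa$-predictable for all $\kappa<b_*^2d^2/4$.
\item Let $\mathcal Y$ be a separable Hilbert space, continuously embedded in $\X$ and containing $Le^{T\A}\LL$. Suppose that $\cN_s(f)\leq Ce^{D^2/(4(T-s))}|f|_{\mathcal Y}$ for all $s$ and $f\in\mathcal Y$. If $\kappa>b_*^2D^2/4$, then every $\kappa$-predictable $\mathcal Y$-valued variable is reachable from every $Y_0$.
\end{enumerate}
\end{prop}
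\begin{proof}
The variable $M(T)e^{-\beta_j}$ is $\F_{t_j}$-measurable. So $\xi_j\mapsto\xi_je^{\beta_j}/M(T)$ maps $L^2_{\F_{t_j}}$ for $\PP$ onto $L^2_{\F_{t_j}}$ for $\widetilde\PP$. By \eqref{rep},
\begin{equation}\label{best}
\min_{\xi_j}\|\xi-\xi_je^{\beta_j}\|^2=\E M(T)^2\;\widetilde\E\int_{t_j}^T|\eta(s)|^2ds.
\end{equation}
In case (i), $|\eta(s)|\leq\|\Lambda_s\|\cN_s(\eta(s))$. By \eqref{crit}, the right-hand side of \eqref{best} is at most $Ce^{-d^2/(2(T-t_j))}$, which proves the claim. In case (ii), we use \eqref{rep} and \eqref{best} in $\mathcal Y$ and obtain
$$\widetilde\E\int_{t_j}^{t_{j+1}}\cN_s(\eta(s))^2ds\leq C\exp\Big(\frac{D^2}{2(T-t_{j+1})}-2\kappa j\Big).$$
These terms are summable. The integral over $(0,t_{j_0})$ and the first term of \eqref{crit} are finite as well.
\end{proof}

We next find the constraints on the law of a predictable variable.

\begin{prop}\label{propobs}
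Let $\xi$ be real and $\kappa$-predictable.
\begin{enumerate}[(i)]
\item Its law has a density $p$ on $\R\setminus\{0\}$, and $p(\pm\,\cdot)$ extend holomorphically to $S_{\sqrt{2\kappa}}$.
\item If $\PP(\xi\ne0)>0$ and $\alpha>1/(2\sqrt\kappa)$, then $\PP(|\xi|>x)\geq\exp(-x^\alpha)$ for all large $x$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) For $v\in\R$, let $\varphi(x)=x^{1+iv}$ if $x>0$ and $\varphi(x)=0$ otherwise. This function is Lipschitz with constant $|1+iv|$, and $\varphi(xe^\beta)=e^{(1+iv)\beta}\varphi(x)$. Since $\beta_{j+1}$ is independent of $\F_{t_{j+1}}$, telescoping gives
$$\E\varphi(\xi)=e^{\frac{(1+iv)^2}{2j_0}}\E\varphi(\xi_{j_0})+\sum_{j\geq j_0}e^{\frac{(1+iv)^2}{2(j+1)}}\,\E\big[\varphi(\xi_{j+1})-\varphi(\xi_je^{\Delta_j})\big].$$
Let $0<\kappa'<\kappa$. Using \eqref{step} and the inequality $v^2/(2(j+1))+\kappa'(j+1)\geq\sqrt{2\kappa'}\,|v|$, we get
$$|\E\varphi(\xi)|\leq Ce^{-v^2/(2j_0)}+C(1+|v|)\sum_{j\geq j_0}e^{-\frac{v^2}{2(j+1)}-\kappa j}\leq C(1+|v|)e^{-\sqrt{2\kappa'}\,|v|}.$$
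The function $v\mapsto\E\varphi(\xi)$ is the Fourier transform of the finite measure $e^s\,\PP(\xi>0,\log\xi\in ds)$. This measure thus has a density which is holomorphic in $|\operatorname{Im}s|<\sqrt{2\kappa}$. The substitution $x=e^s$ gives the claim on $(0,\infty)$. For the other half-line, replace $\xi$ by $-\xi$.

(ii) We push the noise upwards at the largest rate for which the corrections $\varepsilon_j$ remain negligible. Choose $\lambda$ and $\delta>0$ with
$$1/\alpha<\lambda<2\sqrt\kappa,\qquad\lambda^2/2+3\delta<2\kappa.$$
Since $\xi_j\to\xi$ in probability, there is $c>0$ with $\PP(|\xi_j|>c)>c$ for all large $j$. For a large integer $k$ and $n>k$, put
$$Z_n=\exp\sum_{j=k}^{n-1}\big(\lambda j\Delta_j-\tfrac12\lambda^2j^2\sigma_j^2\big),\qquad d\PP_n=Z_n\,d\PP.$$
The measures $\PP_n$ and $\PP$ agree on $\F_{t_k}$. Under $\PP_n$, the variables $\Delta_j$, $k\leq j<n$, are independent Gaussians with means $\lambda/(j+1)$ and variances $\sigma_j^2$. For $k<i\leq n$, the variable $\log Z_i$ is then Gaussian, with mean at most $\lambda^2i/2$ and variance at most $\lambda^2i$. Splitting according to the size of $Z_i$ yields
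\begin{equation}\label{tilt}
\PP_n(A)\leq e^{(\lambda^2/2+\delta)i}\,\PP(A)+e^{-\delta^2i/(2\lambda^2)}\qquad(A\in\F_{t_i}).
\end{equation}
By \eqref{step}, $\PP(|\varepsilon_j|>e^{-\delta j})\leq Ce^{(2\delta-2\kappa)j}$. So \eqref{tilt} with $i=j+1$ shows that $\PP_n(|\varepsilon_j|>e^{-\delta j})$ decays geometrically for $k\leq j<n$, with constants independent of $k$ and $n$.

Let $\Sigma_i=\sum_{j=k}^{i-1}\Delta_j$. Kolmogorov's inequality gives
$$\PP_n\Big(\max_{k<i\leq n}\Big|\Sigma_i-\sum_{j=k}^{i-1}\frac\lambda{j+1}\Big|>1\Big)\leq\frac1k.$$
We can therefore fix $k$ such that $\sum_{j\geq k}e^{1-\delta j}\leq c/2$ and such that, for every $n>k$, the following hold together with $\PP_n$-probability at least $c/2$:
$$|\xi_k|>c,\qquad|\varepsilon_j|\leq e^{-\delta j}\quad(k\leq j<n),\qquad\Sigma_i\geq\lambda\log\frac{i+1}{k+1}-1\quad(k<i\leq n).$$
On this event, the identity $\xi_ne^{-\Sigma_n}=\xi_k+\sum_{j=k}^{n-1}\varepsilon_je^{-\Sigma_{j+1}}$ gives $|\xi_n|\geq c'n^\lambda$, with $c'>0$ independent of $n$. By \eqref{tilt} with $i=n$, we have $\PP(|\xi_n|\geq c'n^\lambda)\geq\frac c4e^{-(\lambda^2/2+\delta)n}$ for large $n$. The event $\{\beta_n\geq0\}$ is independent of $\xi_n$, so \eqref{pred} implies
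$$\PP(|\xi|\geq c'n^\lambda-1)\geq\frac c8e^{-(\lambda^2/2+\delta)n}-Ce^{-2\kappa n}\geq e^{-2\kappa n}$$
for large $n$. Hence $\PP(|\xi|>x)\geq\exp(-Cx^{1/\lambda})$ for large $x$, and $1/\lambda<\alpha$.
\end{proof}

We now construct predictable variables with prescribed laws. Let $\gamma_r$ be the centered Gaussian density of variance $r$. Since $t_{j_0}>0$, there are independent uniform variables $U_0,U_1,\dots$ which are $\F_{t_{j_0}}$-measurable, and hence independent of $(\Delta_j)$.

\begin{lm}\label{lmcoup}
For large $j$, let $H_j$ be distribution functions on $\R$ with positive densities and $\int e^{2s}H_j'\,ds<\infty$. Suppose that they converge pointwise to a distribution function $F$ and that
\begin{equation}\label{flux}
\int_\R e^{2s}\,\frac{|\gamma_{\sigma_j^2}*H_j-H_{j+1}|^2}{H_{j+1}'}\,ds\leq Ce^{-2\kappa j}.
\end{equation}
Then there is a $\kappa$-predictable variable $\zeta>0$, depending only on $U_0$ and $(\Delta_j)$, such that $\log\zeta$ has distribution function $F$.
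\end{lm}
\begin{proof}
Start from $\log\zeta_{j_1}=H_{j_1}^{-1}(U_0)$ with $j_1$ large, and define
$$\log\zeta_{j+1}=H_{j+1}^{-1}\big((\gamma_{\sigma_j^2}*H_j)(\log\zeta_j+\Delta_j)\big).$$
By induction, $\zeta_j$ is $\F_{t_j}$-measurable and $\log\zeta_j$ has distribution function $H_j$. Lemma \ref{lmW}, with $x=e^s$, bounds $\|\zeta_{j+1}-\zeta_je^{\Delta_j}\|^2$ by four times the integral in \eqref{flux}. Thus \eqref{step} holds, and we take $\zeta=\lim\zeta_je^{\beta_j}$.
\end{proof}

The functions $H_j$ will come from an approximate backward heat flow. Let $f$ be a probability density on $\R$ which is holomorphic near the strip $|\operatorname{Im}z|\leq\theta$, and let $F$ be the holomorphic extension of its distribution function. For $0<r\leq1$, define the real functions
\begin{equation}\label{Fr}
F_r(s)=F(s)+\int_{-\theta}^\theta\big[F(s+iv)-F(s)\big]\gamma_r(v)\,dv,\qquad f_r=F_r'.
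\end{equation}

\begin{lm}\label{lmflow}
Let $q>0$ be continuous, with $q(s+h)\leq Ce^{C|h|}q(s)$ and $\int(1+e^{2s})q\,ds<\infty$. Suppose that $|f(s+iv)|+|f'(s+iv)|\leq Cq(s)$ for $|v|\leq\theta$. Then $F_r$ has limits $0$ and $1$ at $-\infty$ and $+\infty$, and
$$|F_r-F|+|f_r-f|\leq C\sqrt r\,q.$$
Moreover, $J_j=\gamma_{\sigma_j^2}*F_{1/j}-F_{1/(j+1)}$ satisfies $|J_j|\leq Ce^{-\theta^2j/2}q$.
\end{lm}
\begin{proof}
The first estimate follows by integrating $f$ and $f'$ along vertical segments. It also gives the limits, since $q(s)\leq C\int_s^{s+1}q\to0$ as $|s|\to\infty$.

Let $c_r=1-\int_{-\theta}^\theta\gamma_r\leq2e^{-\theta^2/(2r)}$. Using $\partial_r\gamma_r=\gamma_r''/2$ and integrating by parts twice, we find that $R_r=\partial_rF_r+\frac12F_r''$ is given by
\begin{align*}
2R_r(s)={}&\gamma_r'(\theta)\big[F(s+i\theta)+F(s-i\theta)-2F(s)\big]\\
&-i\gamma_r(\theta)\big[f(s+i\theta)-f(s-i\theta)\big]+c_rf'(s).
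\end{align*}
Hence $|R_r|\leq Cr^{-3/2}e^{-\theta^2/(2r)}q$. Duhamel's formula gives
$$J_j=\int_{1/(j+1)}^{1/j}\gamma_{r-1/(j+1)}*R_r\,dr.$$
The interval has length less than $j^{-2}$, and $\gamma_t*q\leq Cq$ for $t\leq1$. This proves the last bound.
\end{proof}

\begin{prop}\label{proptame}
If $\kappa<\theta^2/2$, every $\theta$-tame law is the law of a $\kappa$-predictable variable which depends only on $U_0$, $U_1$ and $(\Delta_j)$.
\end{prop}
\begin{proof}
We use $U_1$ to choose between the atom at $0$ and the two half-lines. It is then enough to treat a law on $(0,\infty)$. Let $f(s)=e^sp(e^s)$ and $\theta'=\sqrt{2\kappa}<\theta$. By \eqref{tame} and Cauchy's estimate, $f$ is positive and Lemma \ref{lmflow} applies with $\theta'$ and $q=f$. For large $j$, the function $H_j=F_{1/j}$ is thus a distribution function with $f/2\leq H_j'\leq2f$. The integral in \eqref{flux} is at most $Ce^{-\theta'^2j}\int e^{2s}f\,ds$, and Lemma \ref{lmcoup} concludes the proof.
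\end{proof}

For Gaussian tails, $f_r$ is no longer comparable with $f$. The next lemma bounds its negative part.

\begin{lm}\label{lmsaddle}
Let $n\geq1$, $m\in\R$ and $k>0$. Consider the probability densities
$$f(s)=c\exp\big(ns+me^s-\tfrac12e^{2s}\big),\qquad q(s)=ke^s(1+e^s)^{-k-1},$$
and define $f_r$ by \eqref{Fr} with $\theta=1/2$. For every $K<1/8$, we have $f_r\geq-Ce^{-K/r}q$ on $\R$ for all small $r$.
\end{lm}
\begin{proof}
Put $x=e^s$, $A=rx^2$ and $h(z)=(z^2-Ae^{2z})/2$. Then $f_r(s)=c_rf(s)+I$, where $c_r\geq0$ and
\begin{equation}\label{contour}
I=\int_{-1/2}^{1/2}f(s+iv)\gamma_r(v)\,dv=\frac{c\,x^n}{i\sqrt{2\pi r}}\int_{-i/2}^{i/2}e^{nz+mxe^z}e^{h(z)/r}dz.
\end{equation}
We will use that $\cos2v\geq\cos1>1/2$ for $|v|\leq1/2$. If $A\geq1$, then $x^2\geq1/r$ and
$$|I|\leq cx^ne^{|m|x-x^2/4}\leq cx^ne^{|m|x-x^2/8}e^{-1/(8r)}\leq Cq(s)e^{-1/(8r)}.$$

Let now $A<1$. The function $te^{-2t}$ increases on $[0,1/2]$. Let $z_0$ be the largest $t\in(0,1/2]$ with $te^{-2t}\leq A$. Then $Ae^{2t}\geq t$ on $[0,z_0]$, and $Ae^{2z_0}=z_0$ if $z_0<1/2$. We move the contour in \eqref{contour} to the other three sides of the rectangle $0\leq\operatorname{Re}z\leq z_0$, $|\operatorname{Im}z|\leq1/2$. Since $x<r^{-1/2}$, the factors other than $e^{h(z)/r}$ are together bounded there by $Cq(s)e^{C/\sqrt r}$. On the horizontal sides,
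$$2\operatorname{Re}h(t\pm i/2)=t^2-\tfrac14-Ae^{2t}\cos1\leq t^2-\tfrac14-\tfrac t2\leq-\tfrac14.$$
Their contribution is therefore $O(e^{-K/r}q(s))$. On the vertical side, $\cos2v\geq1-2v^2$ gives
\begin{equation}\label{vert}
2\operatorname{Re}h(z_0+iv)\leq z_0^2-v^2-z_0\cos2v\leq z_0^2-z_0-(1-2z_0)v^2.
\end{equation}
Fix $\delta\in(0,1/2)$ with $K<1/8-\delta^2/2$. If $z_0\geq1/2-\delta$, then $z_0^2-z_0\leq\delta^2-1/4$, and this side also contributes $O(e^{-K/r}q(s))$.

It remains to show that the vertical side contributes a positive amount when $z_0<1/2-\delta$. In this case $h'(z_0)=0$, $h''(z_0)=1-2z_0$ and $2h(z_0)=z_0^2-z_0$. With $v=\sqrt r\,t$ and $m'=m\sqrt A\,e^{z_0}$, the contribution is a positive multiple of
$$\int_{|t|\leq1/(2\sqrt r)}e^{P(t)}dt,\qquad P(t)=inv+m'\,\frac{e^{iv}-1}{\sqrt r}+\frac{h(z_0+iv)-h(z_0)}r.$$
This integral is real by symmetry. Taylor's formula gives, uniformly in $s$,
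$$P(t)=im't-\tfrac12(1-2z_0)t^2+O\big(\sqrt r(1+|t|^3)\big).$$
By \eqref{vert}, $\operatorname{Re}P(t)\leq(C\sqrt r-\delta)t^2$ on the whole range of integration. As $r\to0$, the integral therefore equals
$$\Big(\frac{2\pi}{1-2z_0}\Big)^{1/2}\exp\Big(-\frac{m'^2}{2(1-2z_0)}\Big)+o(1),$$
uniformly in $s$. Since $|m'|\leq2|m|$ and $2\delta\leq1-2z_0\leq1$, it is positive for small $r$.
\end{proof}

\begin{prop}\label{propgauss}
Let $X>0$ have a density proportional to $x^{n-1}e^{mx-x^2/2}$, where $n\geq1$ and $m\in\R$. If $\alpha>0$ and $\kappa<1/(4\alpha^2)$, then $X^{2/\alpha}$ has the law of a $\kappa$-predictable variable which depends only on $U_0$ and $(\Delta_j)$.
\end{prop}
\begin{proof}
Let $\hat f,\hat q$ be the densities of Lemma \ref{lmsaddle}, with $k>4/\alpha$. The density of $\log X^{2/\alpha}$ is $f(s)=\frac\alpha2\hat f(\frac\alpha2s)$. Put $q(s)=\frac\alpha2\hat q(\frac\alpha2s)$. Lemma \ref{lmflow} applies with $\theta=1/\alpha$, and $f_r(s)=\frac\alpha2\hat f_{\alpha^2r/4}(\frac\alpha2s)$. Choose $K$ with $2\kappa<K<1/(2\alpha^2)$. By Lemmas \ref{lmflow} and \ref{lmsaddle}, for large $j$,
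$$|J_j|\leq Ce^{-Kj}q,\qquad-Ce^{-Kj}q\leq f_{1/j}\leq Cq.$$
We restore positivity by adding a small multiple of $q$. Let $Q$ be its distribution function and set
$$\delta_j=e^{-2\kappa j},\qquad H_j=(1-\delta_j)F_{1/j}+\delta_jQ.$$
For large $j$ we have $\delta_jq/2\leq H_j'\leq Cq$, so $H_j$ is a distribution function, and $H_j\to F$. Furthermore,
$$\gamma_{\sigma_j^2}*H_j-H_{j+1}=(1-\delta_j)J_j+\delta_j(\gamma_{\sigma_j^2}*Q-Q)+(\delta_j-\delta_{j+1})(Q-F_{1/(j+1)}).$$
The growth condition on $q$ gives $|\gamma_{\sigma_j^2}*Q-Q|\leq Cq$. Integrating $|q-f_r|\leq Cq$ from either end gives $|Q-F_r|\leq C\min\{Q,1-Q\}\leq Cq$. The left-hand side above is thus bounded by $C\delta_jq$. Hence the integral in \eqref{flux} is at most $C\delta_j\int e^{2s}q\,ds$, and Lemma \ref{lmcoup} applies.
\end{proof}

\section{Controllability results}\label{sec4}
We first treat sensor readings with controls of finite expected energy.

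\begin{proof}[Proof of Theorem \ref{thmobs}]
By Lemma \ref{lmheat}(i) and Proposition \ref{propbridge}(i), the reading is $\kappa$-predictable for every $\kappa<\ell^2/4$. Apply Proposition \ref{propobs} and let $\kappa$ increase to $\ell^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmsuf}]
By Lemma \ref{lmheat}(ii) and Proposition \ref{propbridge}(ii) with $\mathcal Y=\R$, it suffices to realize each law by a $\kappa$-predictable variable with $\kappa>\ell^2/4$. For (i), use Proposition \ref{proptame}, since $\ell^2/4<\theta^2/2$. For (ii), use Proposition \ref{propgauss} with $n=1$ and $m=0$, since $\ell^2/4<1/(4\alpha^2)$.

For (iii), we may scale the variance to $1$. Let $m$ be the mean. Given the sign $\pm$, the modulus has a density proportional to $e^{\pm mx-x^2/2}$. Choose the sign by means of $U_1$ and apply Proposition \ref{propgauss} with $n=1$ and $\alpha=2$.
\end{proof}

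\begin{proof}[Proof of Corollary \ref{corsharp}]
Let $\theta>\ell/\sqrt2$ and let $k>4\theta/\pi$ be an integer. Consider the law on $(0,\infty)$ whose logarithm has density $c\cosh(\pi s/(2\theta))^{-k}$. It is $\theta$-tame, hence reachable, and its density has poles on $\arg z=\pm\theta$. So the angle in Theorem \ref{thmobs}(i) cannot be increased. Since $\PP(|g|^{2/\alpha}>x)\leq2e^{-x^\alpha/2}$, Theorem \ref{thmsuf}(ii) shows that the number $1/\ell$ cannot be lowered.

If $\ell>1/2$, a Gaussian tail contradicts Theorem \ref{thmobs}(ii) for $\alpha\in(1/\ell,2)$. The case $\ell<1/2$ is Theorem \ref{thmsuf}(iii). Finally, for $n>2$ the Student density $c(1+x^2/n)^{-(n+1)/2}$ is $\pi/2$-tame and blows up at $\pm i\sqrt n$. Theorems \ref{thmobs}(i) and \ref{thmsuf}(i) give the last claim.
\end{proof}

We now drop the moment condition.

\begin{proof}[Proof of Theorem \ref{thmas}]
Let $u$ have finite energy almost surely. Let $u^n$ be obtained by switching $u$ off when its energy reaches $n$. Theorem \ref{thmobs}(i) applies to $u^n$, and $\PP(u^n=u)\to1$. So the reading produced by $u$ gives no mass to a Lebesgue null subset of $\R\setminus\{0\}$.

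Conversely, let $\mu$ be absolutely continuous off $0$. We reach it with finitely many corrections on each path. If $X$ has law $\mu$ and $g$ is an independent standard normal variable, the law of $Xe^{\sqrt r g}$ tends to $\mu$ in total variation as $r\to0$. This follows from continuity of translations in $L^1$, applied to $\log|X|$ on each half-line. Choose $j_0\leq j_1<j_2<\cdots$ so that this distance is at most $2^{-k}$ whenever $r\leq1/j_k$.

Using $U_1$, pick $X_1$ with law $\mu$. Using $U_{k+1}$ and a maximal coupling, pick an $\F_{t_{j_{k+1}}}$-measurable variable $X_{k+1}$ with law $\mu$ and
$$\PP\big(X_{k+1}\neq X_ke^{\beta_{j_k}-\beta_{j_{k+1}}}\big)\leq2^{-k}.$$
By the Borel--Cantelli lemma, $X_ke^{\beta_{j_k}}$ is almost surely constant for large $k$. Its limit $\xi$ has law $\mu$.

The variable $V_k=X_ke^{\beta_{j_k}}/M(T)$ is $\F_{t_{j_k}}$-measurable. Put $V_0=Le^{T\A}Y_0$. By Lemma \ref{lmheat}(ii), there are deterministic $w_k\in\cU$, vanishing before $t_{j_k}$, with $\Lambda_0w_k=1$. The control
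$$u=M\sum_{k\geq1}(V_k-V_{k-1})w_k$$
is progressive. Almost surely the sum is finite, and so is the energy. By \eqref{fact}, $LY(T)=\xi$.
\end{proof}

It remains to consider the whole state.

\begin{proof}[Proof of Theorem \ref{thmstate}]
(i) A centered Gaussian law of rank $n\geq1$ is the law of a product $\zeta\vartheta$ of independent variables, where $\vartheta$ lies on an ellipsoid in its support and $\zeta>0$ has density $cx^{n-1}e^{-x^2/2}$. For rank $0$, take $\vartheta=0$ and any such $\zeta$. In both cases of the statement, Proposition \ref{propgauss} (with $\alpha=2$) or Proposition \ref{proptame} realizes $\zeta$ as a $\kappa$-predictable variable with $\kappa>b_*^2D^2/4$ for some $D>D_*$. Realize $\vartheta$ as a function of $U_2$. It is then independent of $\zeta$ and of the approximations $\zeta_j$, so $\zeta\vartheta$ is $\kappa$-predictable in $\cR$. Lemma \ref{lmR} and Proposition \ref{propbridge}(ii) show that it is reachable.

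(ii) If $Y(T)$ is bounded, Theorem \ref{thmobs}(ii) forces every sensor reading to vanish. If $Y(T)$ is Gaussian, the same holds for all sensors with $\ell>1/2$. Countable dense families of sensors give the two vanishing statements.

For the last claim, let $\xi=y(T)|_{\{\varrho>d\}}$ be Gaussian. Let $s_1^2\geq s_2^2\geq\cdots$ be the eigenvalues of its covariance, with orthonormal eigenvectors $e_i$. We may suppose that all $s_i$ are positive. By Lemma \ref{lmheat}(i) and Proposition \ref{propbridge}(i), $\xi$ satisfies \eqref{pred} for some $\kappa>0$. For large $n$, let $j=\lfloor n/8\rfloor$ and put
$$[f]_n=\Big(\frac1n\sum_{i\leq n}\frac{\langle f,e_i\rangle^2}{s_i^2}\Big)^{1/2},\qquad X=[\xi]_n,\qquad X'=[\xi_j]_ne^{\beta_j}.$$
Then $\delta:=\|X-X'\|\leq Ce^{-\kappa j}/s_n$. We have $\|X\|\geq1$, and the Gaussian Poincar\'e inequality gives $\operatorname{Var}X\leq1/n$. On the other hand, independence gives $(\E X')^2\leq e^{-1/j}\|X'\|^2$, so that
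$$\operatorname{Var}X'\geq\frac{\|X'\|^2}{2j}\geq\frac4n\|X'\|^2.$$
Comparing the standard deviations, we obtain $n^{-1/2}+\delta\geq2n^{-1/2}(1-\delta)$. Thus $\delta\geq n^{-1/2}/2$, and $s_n\leq C\sqrt n\,e^{-\kappa n/8}$.
\end{proof}

\begin{cor}\label{corstate}
Let $L=I$, $E=(0,T)$ and $D_0=\max_{\overline G}\varrho>0$. A centered Gaussian law other than $\delta_0$, carried by the span of finitely many eigenfunctions, is reachable if $b_*D_*<1/2$ and is not if $b_*D_0>1/2$. Moreover, there is a centered Gaussian law on $\cR$ which is not reachable for any coefficients satisfying \eqref{coef}.
\end{cor}
\begin{proof}
The eigenfunctions belong to $\cR$ by Lemma \ref{lmR}. By Lemma \ref{lmspec}, a nonzero finite combination of them cannot vanish on a nonempty open set. The first claim now follows from Theorem \ref{thmstate}.

For the second, take $\sum_ke^{-k^{2/3}}g_k\Phi_k$ with independent standard normal $g_k$. Since $\lambda_k\leq Ck$, Lemma \ref{lmR} shows that the series converges in $L^2(\Omega;\cR)$. Restrict it to $\{\varrho>D_0/2\}$. Lemma \ref{lmspec} and the min--max principle give $s_n\geq\exp(-n^{2/3}-C\sqrt n)$, which is incompatible with Theorem \ref{thmstate}(ii).
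\end{proof}

\section{Conclusion}\label{sec5}
A control acting at a distance cannot correct the last increments of the noise with bounded expected energy. Under \eqref{coef}, this makes the reachable laws of a sensor reading holomorphic off the origin and keeps their tails heavy. The single number $\ell=b_*d$ governs both effects, and the constructions of Section \ref{sec3} show that the constants are exact under the assumptions of Theorem \ref{thmsuf}.

The following questions are not answered here.
\begin{itemize}
\item Are Gaussian readings reachable when $\ell=1/2$? Our estimates keep only the exponential rate of $\|\Lambda_s\|$, which does not settle this case.
\item What is the exact Gaussian threshold for the whole state? For a law on a line $\R f$, Theorem \ref{thmkey} relates it to the growth of the deterministic cost $\cN_s(f)$ as $s\to T$.
\item How do the constants change when $E$ satisfies \eqref{acc} but has large gaps near $T$? Theorem \ref{thmobs} still holds, but we prove its optimality only at a density point.
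\item What remains true for adapted random $a$ and $b$, as in \cite{BEMO}? Our arguments use that the last increments of $\log M$ are Gaussian and independent of the past.
\end{itemize}

\end{document}
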